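\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hn}{\mathcal{H}_n}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Hol}{\mathcal{C}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Leb}{\mathrm{Leb}}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf Minimax excess risk and penalized deep neural networks
for affine causal models with bounded innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}:
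We determine, up to logarithms, the minimax excess risk in nonparametric affine
causal models with exogenous covariates and bounded symmetric innovations. Let the
input have dimension $d$, the conditional mean have H\"older smoothness $s$, and the
unknown volatility have smoothness $\beta\le s$. Let the innovation density behave
like $(1-|u|)^{\gamma-1}$, with $1\le\gamma<2$. The rate is then
$n^{-\min(\kappa,1)}$, where
\[
\kappa=\frac{2s}{2s+d}\cdot\frac{2\beta+d}{\gamma\beta+d}.
\]
Inside a region where the input density is bounded below, the rate is $n^{-\kappa}$,
even when $\kappa>1$. Thus the smoothness of the volatility changes the exponent at
which the mean can be learned. The upper bound is attained by sparse-penalized deep
networks trained with a data-driven insensitive loss. For uniform innovations and a
Lipschitz volatility, a setting in which Kengne and Wade state a rate close to
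$n^{-1/3}$, the optimal rate reaches $n^{-1}$ as soon as $s\ge d(d+1)/2$.

\medskip
\noindent{\em Keywords:} Deep neural networks, affine causal models, minimax lower
bound, non-regular errors, weak dependence.

\section{Introduction}

Sparse-penalized deep neural network (SPDNN) predictors were analysed in \cite{OK} for
independent data, and their theory now covers many time series; see
\cite{KFK,KW,KW2}, and \cite{AK} for a PAC-Bayesian counterpart. For a regression
function of H\"older smoothness $s$ in dimension $d$, the benchmark for the excess
risk in this literature is $n^{-2s/(2s+d)}$, which is optimal for Gaussian noise.
Kengne and Wade \cite{KW} allow general losses and weak dependence, and state a rate
that approaches $n^{-1/3}$ as $s\to\infty$. That statement requires a bounded process.
They apply it to the affine causal model
\begin{equation}\label{model}
Y_t=f(X_t)+M(X_t)\xi_t,\qquad X_t=(Y_{t-1},\dots,Y_{t-p},V_{t-1})\in\R^d,
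\end{equation}
with covariates $V_t\in\R^{d_x}$, an unknown Lipschitz volatility $M$, and
\emph{uniform} innovations $\xi_t$. Gaussian lower bounds say nothing about this
model. We ask how far the rate can be improved in it.

\medskip

The data are $(X_1,Y_1),\dots,(X_n,Y_n)$, taken from a stationary solution of
\eqref{model}. Write $P_X$ for the law of $X_0$. For the square loss, a predictor $h$
has excess risk
\begin{equation}\label{excess}
\Ex(h)=\int (h-f)^2\,dP_X .
\end{equation}
The absolute loss leads to the same rates (Section \ref{sec:appli}). We allow symmetric
innovation densities of order $(1-|u|)^{\gamma-1}$ on $(-1,1)$, with $1\le\gamma<2$, and
volatilities of any smoothness $\beta\le s$. The application in \cite{KW} has
$\gamma=\beta=1$.

\medskip

With such errors, extreme observations are more informative than averages. A support
boundary of smoothness $\beta$ can be estimated with squared error
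$n^{-2\beta/(\gamma\beta+d)}$; see \cite{HVK,JMR}, \cite{MW} for symmetric errors, and
\cite{GJ} for a related autoregressive model. However, the two boundaries in
\eqref{model} are $f\pm M$, and they are only as smooth as $M$. Estimating them
discards the extra smoothness of $f$, while least squares discards the sharp edges of
the noise. We show that, when $s>\beta$, the optimal exponent exceeds both
$2s/(2s+d)$ and $2\beta/(\gamma\beta+d)$. It equals
\begin{equation}\label{kappa}
\kappa=\frac{2s}{2s+d}\cdot\frac{2\beta+d}{\gamma\beta+d},
\end{equation}
capped at $1$ if rarely visited inputs count in the risk. Informally, not knowing $M$
blurs the edges of the noise by
\begin{equation}\label{sigman}
\sigma_n=n^{-\beta/(\gamma\beta+d)} .
\end{equation}
A blurred edge has Fisher information of order $\sigma_n^{\gamma-2}$, so the problem
resembles a regular one with $n\sigma_n^{\gamma-2}=n^{(2\beta+d)/(\gamma\beta+d)}$
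observations. Our contributions are as follows.

\begin{itemize}
\item[(i)] \textbf{Minimax lower bound}. No estimator improves on $n^{-\kappa}$, even if
it knows the innovation law and the input density is bounded below on the region of
interest. Without the density condition, and with at least one covariate, none improves
on $n^{-\min(\kappa,1)}$. These bounds lose no logarithm and hold for every
autoregressive order $p$.
\item[(ii)] \textbf{Oracle inequality for an SPDNN predictor with a data-driven loss}.
We keep the clipped penalty of \cite{OK,KW} and use a loss that ignores observations
well inside an estimated tube. The inequality holds under $\tau$-weak dependence and
does not require $P_X$ to have a density.
\item[(iii)] \textbf{Matching convergence rates}. The predictor attains both rates in
(i) up to logarithms, without knowing $s$.
\item[(iv)] \textbf{Application to uniform innovations}. In the setting of \cite{KW}, the
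optimal exponent is $\min\{1,\frac{2s}{2s+d}\cdot\frac{d+2}{d+1}\}$.
\end{itemize}

The closest earlier results concern linear functionals of a single boundary with
independent data. For $d=\gamma=1$, these can be estimated with squared error
$n^{-(2\beta+1)/(\beta+1)}$; see Korostelev and Tsybakov \cite{KT}, Gayraud \cite{Ga},
and Rei\ss{} and Selk \cite{RS}. This is the reciprocal of the effective sample size
above, and it suggests our upper bound in that special case. We take from these works
the idea of locating the boundary first and then using only the observations near it.
The lower bound of \cite{RS} perturbs one boundary by rough bumps, and does not
transfer to \eqref{model}. Here a change of $f$ must be smooth and moves both
boundaries in the same direction, so no change of $M$ can offset it. We instead bound
the Fisher information of a mixture over $M$. Our result is a converse to that of
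\cite{WBCL}, where a rough mean slows down the estimation of the variance. For
adaptation to compactly supported or smoothed uniform noise in parametric models, see
\cite{KXZ,CS}.

\medskip

Section \ref{sec:ass} gives the assumptions and Section \ref{sec:dnn} constructs the
predictor. The lower bound is stated in Section \ref{sec:lower} and the upper bounds in
Section \ref{sec:upper}. Section \ref{sec:appli} returns to the model of \cite{KW}. The
proofs are in Section \ref{sec:proofs}.

\section{Notations and assumptions}\label{sec:ass}

Fix integers $p,d_x\ge0$ with $d=p+d_x\ge1$, and constants $B,K\ge2$, $A\ge1$,
$\nu\in(0,1)$, $\gamma\in[1,2)$ and $0<\beta\le s$. Put $\X=[-B,B]^d$ and
$\X_0=[-1/4,1/4]^d$, so that $2\X_0$ has unit volume. Vectors carry the maximum norm,
and $\|\cdot\|_\infty$ is the supremum norm on $\X$. With $l=\lceil s\rceil-1$, the
H\"older ball $\Hol^{s,K}$ consists of the functions $g$ on $\X$ such that
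\[
\sum_{|\alpha|\le l}\|\partial^\alpha g\|_\infty+\sum_{|\alpha|=l}\ \sup_{x\ne x'}
\frac{|\partial^\alpha g(x)-\partial^\alpha g(x')|}{\|x-x'\|^{s-l}}\le K .
\]
Smoothness $1$ therefore means Lipschitz.

We consider stationary solutions of \eqref{model} such that $X_t\in\X$ and $\xi_t$ is
independent of $\F_{t-1}$, where $\F_t$ is generated by $(Y_u,V_u)_{u\le t}$. Note that
$X_t$ is $\F_{t-1}$-measurable. The assumptions are the following.

\begin{itemize}
\item[\textbf{(A1)}] $f,M\in\Hol^{\beta,K}$ and $M\ge1/K$.
\item[\textbf{(A2)}] $\xi_t$ has an even, continuously differentiable density $q$ on
$(-1,1)$, and for $0\le u<1$,
\[
K^{-1}(1-u)^{\gamma-1}\le q(u)\le K(1-u)^{\gamma-1},\qquad
0\le-\frac{q'(u)}{q(u)}\le\frac{K}{1-u}.
\]
\item[\textbf{(A3)}] For all $r\ge1$,
\[
\tau(r):=\E\sup_{\mathrm{Lip}(g)\le1}\big|\E[g(X_r)\mid\F_0]-\E g(X_r)\big|\le A\exp(-r^\nu).
\]
\end{itemize}

The uniform law satisfies \textbf{(A2)} with $\gamma=1$. The densities proportional to
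$(1-u^2)^{\gamma-1}$ also satisfy it, for a suitable $K$. Only the lower bound uses
$q'$. Assumption \textbf{(A3)} is a $\tau$-weak dependence condition \cite{DDL} and does
not require mixing.

For a fixed $q$, let $\mathcal P_s$ be the class of processes satisfying
\textbf{(A1)}--\textbf{(A3)} with $f\in\Hol^{s,K}$. Let $\mathcal P_s^+$ be the subclass
in which $P_X\ge A^{-1}\Leb$ on $2\X_0$. For this subclass we use the local excess risk
\[
\Ex_0(h)=\int_{\X_0}(h-f)^2\,dP_X\le\Ex(h).
\]
The letters $c,C$ denote positive constants that depend only on the fixed parameters
and may change from line to line. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$
if also $b\lesssim a$. All statements are for $n\ge n_0$, where $n_0$ depends only on the
fixed parameters.

\section{Deep neural networks and the tube loss}\label{sec:dnn}

Let $\Hn$ be the class of ReLU networks from $\R^d$ to $\R$ with at most
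$\lceil(\log n)^2\rceil$ hidden layers, width at most $n^2$, and all weights and shifts in
$[-1,1]$. Write $\theta(h)$ for the parameter vector of $h$ and $\|\theta(h)\|_0$ for its
number of nonzero entries. As in \cite{OK,KW}, the penalty is
\[
J_n(h)=\lambda_n\sum_j\Big(\frac{|\theta_j(h)|}{\tau_n}\wedge1\Big),
\qquad\text{here with}\quad \lambda_n=\frac{(\log n)^5}{n},\quad\tau_n=e^{-(\log n)^4}.
\]
The first $m=\lfloor n/2\rfloor$ observations determine the loss, and the others train the
networks.

\subsection{A confidence tube}

Let $\Sigma=\{2^{-k}:k\ge0,\ 2^{-k}\ge\sigma_n\}$. For $\sigma\in\Sigma$, let
$\mathcal Q_\sigma$ be the partition of $\X$ into $\lceil\sigma^{-1/\beta}\rceil^d$ congruent
cubes. For $Q\in\mathcal Q_\sigma$, let $\mathcal N_{\sigma,Q}\subset\Hol^{\beta,4K}$ be a
minimal $\sigma$-net of $\Hol^{\beta,4K}$ for the supremum norm on $Q$. Define
\[
\mathcal A_\sigma(u)=\big\{\{x\in Q:g(x)>u\sigma\}:\ Q\in\mathcal Q_\sigma,\
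g\in\mathcal N_{\sigma,Q}\big\},\qquad k_\sigma=\sigma^{-\gamma}(\log n)^2 .
\]
On $Q$, a member of $\Hol^{\beta,4K}$ is a polynomial of degree less than $\beta$ with
bounded coefficients, plus a Taylor remainder. After division by $\sigma$ and rescaling
to the unit cube, the remainders lie in a fixed H\"older ball. Hence
$|\mathcal N_{\sigma,Q}|\le C\sigma^{-C}$ and $|\mathcal A_\sigma(u)|\le n^C$.

For a sign $e\in\{+,-\}$, the function $U_e=M+ef$ satisfies $eY_t\le U_e(X_t)$. Call
$U\in\Hol^{\beta,2K}$ \emph{$e$-admissible} if:
\begin{itemize}
\item[(a)] $eY_t\le U(X_t)$ for all $1\le t\le m$;
\item[(b)] whenever $\sigma\in\Sigma$, $\Gamma\in\mathcal A_\sigma(2)$ and
$\#\{t\le m:X_t\in\Gamma\}\ge k_\sigma$, there is $t\le m$ with $X_t\in\Gamma$ and
$eY_t\ge U(X_t)-\sigma$.
\end{itemize}
Choose an $e$-admissible $\widetilde U_e$ for each sign, and set
\[
\widetilde f=\frac{\widetilde U_+-\widetilde U_-}2,\qquad
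\widetilde M=\frac{\widetilde U_++\widetilde U_-}2,\qquad
\omega(x)=\max_{e}\ \sup_{U,U'\ e\text{-admissible}}|U(x)-U'(x)| .
\]
If some sign has no admissible function, we set $\omega=0$ and let the final predictor
be $0$. In all cases,
\begin{equation}\label{omegaholder}
|\omega(x)-\omega(x')|\le C\|x-x'\|^{\beta\wedge1}.
\end{equation}

\subsection{The predictor}

The uncertainty $\omega$ is large where inputs are scarce, so we fit one network for
each of its dyadic levels. Let $\Sigma'=\{\sigma\in\Sigma:\sigma\le1/(8K)\}$. For
$\sigma\in\Sigma'$, define a prediction region and a slightly larger training region by
\[
G_\sigma=\{\sigma/4<\omega\le\sigma/2\},\qquad G_\sigma^+=\{\sigma/8<\omega\le\sigma\}.
\]
For the smallest $\sigma$, the two lower restrictions on $\omega$ are dropped. The sets
$G_\sigma$ are disjoint and cover $\{\omega\le1/(32K)\}$. The \emph{tube loss} is
\begin{equation}\label{loss}
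\ell_\sigma(v,x,y)=\sigma^{-1}\big(|y-v|-\widetilde M(x)+4\sigma\big)_+\ind\{x\in G_\sigma^+\}.
\end{equation}
This is Vapnik's insensitive loss \cite{Va}, with an input-dependent width as in
\cite{SSWB}. The width is placed just inside the support of the noise.

Let $T_\sigma h(x)$ be the projection of $h(x)$ on
$[\widetilde f(x)-\sigma,\widetilde f(x)+\sigma]$. Define
\begin{equation}\label{spdnn}
\widehat h_{n,\sigma}\in\argmin_{h\in\Hn}\Big[\frac1n\sum_{t=m+1}^n
\ell_\sigma\big(T_\sigma h(X_t),X_t,Y_t\big)+J_n(h)\Big].
\end{equation}
The predictor $\widehat h_n$ equals $T_\sigma\widehat h_{n,\sigma}$ on $G_\sigma$, for
$\sigma\in\Sigma'$, and $\widetilde f$ elsewhere. It is bounded by $2K+1$. All selections
are made from compact sets and are taken to be measurable. The construction uses
$\beta,\gamma,B,K$, but not $s$, $q$, $A$ or $\nu$.

\section{Minimax lower bound}\label{sec:lower}

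The infima below range over all estimators, including those that know $q$.

\begin{thm}\label{thm:lower}
Let $q$ satisfy \textbf{(A2)} and let $\kappa$ be given by \eqref{kappa}. There is $A_0$,
depending only on the other fixed parameters, such that for $A\ge A_0$:
\begin{itemize}
\item[\textbf{(i)}] $\displaystyle\inf_{\widehat h}\sup_{\mathcal P_s^+}\E\,\Ex_0(\widehat h)\gtrsim n^{-\kappa}$;
\item[\textbf{(ii)}] if $d_x\ge1$, then
$\displaystyle\inf_{\widehat h}\sup_{\mathcal P_s}\E\,\Ex(\widehat h)\gtrsim n^{-\min(\kappa,1)}$.
\end{itemize}
\end{thm}

\begin{rmk}\label{rmk:mixing}
The processes in the proof are uniformly ergodic Markov chains with i.i.d.\ covariates,
and their ergodicity constants do not depend on $n$. The bounds therefore persist under
geometric $\phi$-mixing, which for bounded processes implies the $\theta_\infty$ condition
of \cite{KW} (see \cite[Proposition 1]{ALW}). If $\beta\ge1$, the Lipschitz constants of
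$f$ and $M$ in the proof can be taken as small as desired.
\end{rmk}

\section{Oracle inequality and excess risk of the SPDNN predictor}\label{sec:upper}

\begin{thm}\label{thm:oracle}
Under \textbf{(A1)}--\textbf{(A3)}, the predictor of Section \ref{sec:dnn} satisfies
\[
\E\,\Ex(\widehat h_n)\le(\log n)^C\Big\{\frac1n+\max_{\sigma\in\Sigma'}\ \inf_{h\in\Hn}
\Big[\Big(\frac{\sigma_n}{\sigma}\Big)^{\gamma+d/\beta}\|h-f\|_\infty^2
+\sigma^{2-\gamma}J_n(h)\Big]\Big\}.
\]
\end{thm}

The factor $\sigma^{2-\gamma}$ in front of the penalty is the gain from the tube loss. The
gain is smaller where the tube is uncertain, but such regions have little mass, and
this produces the factor in front of the approximation error.

\begin{cor}\label{cor:rate}
For every $s\ge\beta$, the same predictor satisfies
\[
\sup_{\mathcal P_s}\E\,\Ex(\widehat h_n)\le(\log n)^Cn^{-\min(\kappa,1)},\qquad
\sup_{\mathcal P_s^+}\E\,\Ex_0(\widehat h_n)\le(\log n)^Cn^{-\kappa}.
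\]
\end{cor}

Together with Theorem \ref{thm:lower}, this identifies the local minimax exponent in
all cases, and the global one when $d_x\ge1$ or $\kappa\le1$. As $\beta\to0$ or
$\gamma\to2$, $\kappa$ tends to the regular exponent $2s/(2s+d)$. At $\beta=s$ it is the
boundary exponent $2s/(\gamma s+d)$. In between it is strictly increasing in $\beta$.

\begin{rmk}
We do not determine the logarithmic factors, or the global rate for a pure
autoregression with $\kappa>1$. We also do not address adaptation to $(\beta,\gamma)$ or
the computation of $\widehat h_n$.
\end{rmk}

\section{Application to affine causal models with uniform innovations}\label{sec:appli}

Take the model of \cite[Section 6.1]{KW} with uniform innovations, Lipschitz functions
$f$ and $M>0$ satisfying the contraction condition stated there, and a bounded
stationary solution. Rescaling $M$ makes $\xi_t$ uniform on $(-1,1)$. Then \textbf{(A1)} and
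\textbf{(A2)} hold with $\beta=\gamma=1$ and some $K$. Suppose that the Lipschitz
coefficients of the covariate recursion decay geometrically, as they do for the AR(1)
covariate in \cite{KW}. The bound of \cite{DW}, recalled in \cite[Section 6.1]{KW}, gives
$\tau(r)=O(e^{-c\sqrt r})$. Hence \textbf{(A3)} holds with any $\nu<1/2$ and some $A$.

Both the square loss and the absolute loss are used in \cite{KW}. At a given input, the
excess absolute risk of the prediction $f+g$ is $\E|M\xi_0-g|-\E|M\xi_0|$. This is an even
convex function of $g$ with second derivative $2q(g/M)/M$, so it is of order $g^2$ for
bounded $g$. Truncating a predictor to $[-K,K]$ cannot increase its risk. Theorem
\ref{thm:lower} and Corollary \ref{cor:rate} therefore hold for the absolute loss too.

By Remark \ref{rmk:mixing}, the processes used in the lower bound can be taken to
satisfy the contraction condition. So, for either loss, for $s\ge1$ and $d_x\ge1$, the
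minimax excess risk in this model is, up to logarithms,
\[
n^{-\frac{2s(d+2)}{(2s+d)(d+1)}}\quad\text{if } s\le\frac{d(d+1)}2,
\qquad\qquad n^{-1}\quad\text{if } s\ge\frac{d(d+1)}2 .
\]
For example, take one lag, one covariate and $s=2$. The least squares rate and the
boundary estimation rate are both $n^{-2/3}$, whereas the optimal rate is $n^{-8/9}$.

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:lower}}

\textbf{(i)} Put
\[
\sigma=\sigma_n,\qquad b=\sigma^{1/\beta},\qquad\eta=b^{(2\beta+d)/(2s+d)} .
\]
Then
\begin{equation}\label{scales}
nb^d\sigma^\gamma=1,\qquad\eta\ge b,\qquad\eta^{2s+d}=\sigma^2b^d,\qquad\eta^{2s}=n^{-\kappa}.
\end{equation}

\medskip\noindent\textbf{Step 1: the family of models.}
Fix a smooth $\varphi:\R^d\to[0,1]$, equal to $1$ on $[-1/2,1/2]^d$ and supported in
$(-1,1)^d$. For $j\in\Z^d$, set $Q_j=b(j+[-1/2,1/2)^d)$ and $\varphi_j(x)=\varphi(x/b-j)$. Let
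$\mathcal J$ be the set of $j$ for which $Q_j$ meets $\X_0$. Choose $N\asymp\eta^{-d}$
functions $\psi_k(x)=\varphi((x-x_k)/\eta)$ with disjoint supports contained in $\X_0$. For
$a\in[0,1]^N$ and $z\in[0,1]^{\mathcal J}$, define
\[
M_z=1+c_1\sigma\sum_{j\in\mathcal J}z_j\varphi_j,\qquad f_a=c_2\eta^s\sum_{k=1}^Na_k\psi_k .
\]
At most $2^d$ of the $\varphi_j$ are nonzero at any point. For small $c_1,c_2\in(0,1)$,
\textbf{(A1)} holds, $f_a\in\Hol^{s,K}$, and $1\le M_z\le1+\sigma$. Outside $2\X_0$ we have
$f_a=0$ and $M_z=1$. We fix $c_1$ now and choose $c_2$ in Step 6. The constants in
Steps 1--5 do not depend on $c_2$.

Let the $V_t$ be i.i.d.\ uniform on $[-1/2,1/2]^{d_x}$ and independent of the i.i.d.\
innovations. Then $(X_t)$ is a Markov chain on $\X$. Given the past, the density of $Y_t$
is bounded above, and is bounded below on $[-1/2,1/2]$. So the law of $X_{t+p+1}$ given
$X_t$ dominates $c_3\,\mathcal U$, where $\mathcal U$ is the uniform law on $2\X_0$ and $c_3>0$
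is a constant. By Doeblin's theorem, there is a unique stationary law
$P_X\ge c_3\,\mathcal U$, and $\tau(r)\le Ce^{-cr}$. The stationary process thus belongs to
$\mathcal P_s^+$ when $A\ge A_0$.

Identify the sample with $\mathbf y=(X_1,V_1,\dots,V_{n-1},Y_1,\dots,Y_n)$. Let $P_{a,z}$ be
its law when the chain starts from $X_1\sim\mathcal U$. The stationary law of $\mathbf y$
dominates $c_3P_{a,z}$. Let $\Pi$ be the prior under which the $z_j$ are i.i.d.\ with
density $\pi(u)=30u^2(1-u)^2$ on $[0,1]$, and put $P_a=\int P_{a,z}\,\Pi(dz)$. For every
estimator,
\begin{equation}\label{reduction}
\sup_{\mathcal P_s^+}\E\,\Ex_0(\widehat h)\ge c_3^2\max_{a\in\{0,1\}^N}
\E_{P_a}\int_{\X_0}(\widehat h-f_a)^2\,dx .
\end{equation}
Let $\mu$ be the product of $\mathcal U$, the law of $(V_1,\dots,V_{n-1})$, and Lebesgue
measure on $\R^n$. The $\mu$-densities of $P_{a,z}$ and $P_a$ are
\[
L(a,z)=\prod_{t=1}^n\frac1{M_z(X_t)}\,q\Big(\frac{|Y_t-f_a(X_t)|}{M_z(X_t)}\Big),\qquad
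L(a)=\int L(a,z)\,\Pi(dz).
\]
We shall prove that
\begin{equation}\label{hellinger}
\int\big(\sqrt{L(a)}-\sqrt{L(a')}\big)^2d\mu\le Cc_2^2
\quad\text{if } a,a'\in\{0,1\}^N\text{ differ in one coordinate.}
\end{equation}

\medskip\noindent\textbf{Step 2: smoothing and the score.}
Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,1/2]$ and $\chi=1$ on
$[1,\infty)$. For $0<\varepsilon<\sigma$, let $q_\varepsilon$ be the density proportional to
$q(u)\chi((1-|u|)/\varepsilon)^2$. As $\varepsilon\to0$ with $n$ fixed, the mixtures built from
$q_\varepsilon$ converge to $P_a$ in total variation. It suffices to prove \eqref{hellinger}
for $q_\varepsilon$, with $C$ independent of $\varepsilon$. Until this is done, $q$ stands for
$q_\varepsilon$.

Now $\sqrt q$ is continuously differentiable on $\R$, and $q(u)\le C(1-|u|)^{\gamma-1}$ on
$(-1,1)$. Set $\rho=-q'/q$, with $\rho=0$ where $q=0$. Then $\rho$ is odd, it is
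nonnegative on $[0,\infty)$, and $\E\rho(\xi_0)^2<\infty$. Since $\rho(u)\le K/(1-u)$ on
$[0,1-\sigma]$ and $\gamma<2$,
\begin{equation}\label{bulkinfo}
\E\big[\rho(\xi_0)^2\ind\{|\xi_0|\le1-\sigma\}\big]\lesssim\sigma^{\gamma-2}.
\end{equation}
Under $P_{a,z}$, the density of each $X_t$ is at most $C$. So is the conditional density
of $X_u$ given $X_t$ when $u>t+p$.

Fix $k$ and $a\in[0,1]^N$, and work under the joint law $\Pi(dz)P_{a,z}(d\mathbf y)$. Write
\[
M_t=M_z(X_t),\qquad R_t=|Y_t-f_a(X_t)|,\qquad S_t=\operatorname{sign}(Y_t-f_a(X_t)),
\]
so that $\xi_t=S_tR_t/M_t$. The variables $R_t$ and $S_t$ are functions of $\mathbf y$ alone.
Differentiation under the integral gives $\partial_{a_k}\log L(a)=c_2\eta^s(H_1+H_2)$ on
$\{L(a)>0\}$, where
\begin{gather*}
H_1=\E\Big[\sum_t\psi_k(X_t)\frac{\rho(\xi_t)}{M_t}\ind\{R_t\le1-\sigma\}\Bigm|\mathbf y\Big],\\
H_2=\sum_tS_t\psi_k(X_t)w_t,\qquad
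w_t=\ind\{R_t>1-\sigma\}\,\E\Big[\frac{\rho(|\xi_t|)}{M_t}\Bigm|\mathbf y\Big]\ge0 .
\end{gather*}
Given $z$, the summands inside $H_1$ are martingale differences, because they are odd in
$\xi_t$. Also $R_t\le1-\sigma$ implies $|\xi_t|\le1-\sigma$. Jensen's inequality,
\eqref{bulkinfo} and \eqref{scales} give
\begin{equation}\label{H1}
\E H_1^2\lesssim n\eta^d\sigma^{\gamma-2}=\eta^{-2s}.
\end{equation}

\medskip\noindent\textbf{Step 3: the terms of $H_2$ are orthogonal.}
On the set $\{R_t>1-\sigma\}$, replace $Y_t$ by $2f_a(X_t)-Y_t$ and keep the other
coordinates of $\mathbf y$. Since $X_t$ does not involve $Y_t$, this map is a
$\mu$-preserving involution of that set. Both values of $Y_t$ have modulus greater than
$1/2$. The only inputs that change are $X_{t+1},\dots,X_{t+p}$. Each has $Y_t$ as a
coordinate, so before and after the change it lies outside $2\X_0$, where $f_a=\psi_k=0$
and $M_z=1$.

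It follows that $R_u$, $\psi_k(X_u)$ and $M_z(X_u)$ are unchanged for all $u$ and $z$.
Hence so are $L(a,z)$, $L(a)$ and every $w_u$. The sign $S_t$ is reversed and the other
signs are unchanged. Each cross term in $H_2^2$ therefore has mean zero, and
\begin{equation}\label{orth}
\E H_2^2=\sum_t\E\big[\psi_k(X_t)^2w_t^2\big].
\end{equation}

\medskip\noindent\textbf{Step 4: integration by parts in the volatility.}
For $j\in\mathcal J$, where $L(a,z)>0$,
\[
\partial_{z_j}\log L(a,z)=c_1\sigma\sum_t\frac{\varphi_j(X_t)}{M_t}\big(|\xi_t|\rho(|\xi_t|)-1\big).
\]
Where $L(a,z)=0$, its derivative also vanishes. Since $\pi(0)=\pi(1)=0$, the derivative in
$z_j$ of $L(a,z)\prod_i\pi(z_i)$ has integral zero in $z$. That is,
\[
\E\big[(\pi'/\pi)(z_j)+\partial_{z_j}\log L(a,z)\bigm|\mathbf y\big]=0 .
\]
Set $\zeta_t=1-|\xi_t|\rho(|\xi_t|)\ind\{R_t\le1-\sigma\}$ and
\[
W_j=-\frac{\pi'}{\pi}(z_j)+c_1\sigma\sum_t\frac{\varphi_j(X_t)}{M_t}\,\zeta_t .
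\]
The identity becomes
\[
c_1\sigma\sum_t\varphi_j(X_t)\ind\{R_t>1-\sigma\}\,
\E\Big[\frac{|\xi_t|\rho(|\xi_t|)}{M_t}\Bigm|\mathbf y\Big]=\E[W_j\mid\mathbf y].
\]
Every term on the left is nonnegative. Moreover $\varphi_j=1$ on $Q_j$, and $|\xi_t|\ge1/2$
when $R_t>1-\sigma$. Thus
\begin{equation}\label{ibp}
0\le\sum_{t:X_t\in Q_j}w_t\le\frac2{c_1\sigma}\,\E[W_j\mid\mathbf y].
\end{equation}
The variable $W_j$ involves $\rho$ only on $[0,1-\sigma]$, where it does not depend on
$\varepsilon$.

\medskip\noindent\textbf{Step 5: the second moment of $W_j$.}
Condition on $z$ and on the past up to time $t-1$, and denote this expectation by
$\E_{t-1}$. Put $u_t=(1-\sigma)/M_t\in[1-2\sigma,1-\sigma]$. Then
\[
\E_{t-1}\zeta_t=1+2\int_0^{u_t}vq'(v)\,dv=2\int_{u_t}^1q(v)\,dv+2u_tq(u_t)\in[0,C\sigma^{\gamma-1}],
\]
and $\E_{t-1}\zeta_t^2\lesssim\sigma^{\gamma-2}$ by \eqref{bulkinfo}. Let
$N_j=\#\{t\le n:\varphi_j(X_t)\ne0\}$. The density bounds of Step 2 and \eqref{scales} give
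\[
\E N_j\lesssim nb^d=\sigma^{-\gamma},\qquad\E N_j^2\lesssim nb^d+(nb^d)^2\lesssim\sigma^{-2\gamma}.
\]
Split the sum in $W_j$ into a martingale and its compensator. As
$\int_0^1\pi'^2/\pi<\infty$, we obtain
\begin{equation}\label{W}
\E W_j^2\lesssim1+\sigma^\gamma\E N_j+\sigma^{2\gamma}\E N_j^2\lesssim1 .
\end{equation}

\medskip\noindent\textbf{Step 6: conclusion.}
Since $\eta\ge b$, the support of $\psi_k$ is covered by at most $C(\eta/b)^d$ cubes $Q_j$
with $j\in\mathcal J$. Summing over these cubes and using \eqref{orth}--\eqref{W},
\[
\E H_2^2\le\sum_j\E\Big(\sum_{t:X_t\in Q_j}w_t\Big)^2\lesssim(\eta/b)^d\sigma^{-2}=\eta^{-2s}.
\]
With \eqref{H1}, this yields $\E(\partial_{a_k}\log L(a))^2\le Cc_2^2$ for all $a\in[0,1]^N$.
The function $L(a)$ is nonnegative and continuously differentiable in $a_k$. Along an
edge of the cube $[0,1]^N$ we therefore have, for each $\mathbf y$,
\[
\big(\sqrt{L}\,\big|_{a_k=1}-\sqrt{L}\,\big|_{a_k=0}\big)^2\le
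\frac14\int_0^1\frac{(\partial_{a_k}L)^2}{L}\ind\{L>0\}\,da_k .
\]
To see this, apply the Cauchy--Schwarz inequality to the derivative of $\sqrt{L+\delta}$
and let $\delta\to0$. Integration with respect to $\mu$ proves \eqref{hellinger}.

Choose $c_2$ so that the right side of \eqref{hellinger} is at most $1$. By Assouad's
lemma \cite[Theorem 2.12]{Ts}, any estimator of $a\in\{0,1\}^N$ then has maximal expected
Hamming error at least $cN$. Given $\widehat h$, let $\widehat a_k\in\{0,1\}$ minimize the
$L^2$ distance between $\widehat h$ and $c_2\eta^s\widehat a_k\psi_k$ on the support of $\psi_k$.
Each $k$ with $\widehat a_k\ne a_k$ contributes at least $c\eta^{2s+d}$ to the integral in
\eqref{reduction}. So \eqref{reduction} is at least
$cN\eta^{2s+d}\asymp\eta^{2s}=n^{-\kappa}$.

\medskip
\noindent\textbf{(ii)} In view of (i), it remains to prove a bound of order $1/n$. Take
$M=1$. Let the $V_t$ be i.i.d., independent of the innovations, and equal to
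$v_*=(1,\dots,1)$ with probability $1/n$ and to $0$ otherwise. Compare $f_0=0$ with a fixed
function $f_1\in\Hol^{s,K}\cap\Hol^{\beta,K}$ of the covariate alone, with $f_1(0)=0$ and
$f_1(v_*)=c_4\in(0,1)$. Both processes have a finite dependence range that does not depend
on $n$, so they belong to $\mathcal P_s$ for $A\ge A_0$.

Build the two processes from the same $(V_t,\xi_t)$. The samples coincide on
$\{V_{-p}=\dots=V_{n-1}=0\}$, an event of probability $(1-1/n)^{n+p}\ge c$. Both input laws
dominate $(c/n)\,q^{\otimes p}\otimes\delta_{v_*}$. Since $h^2+(h-c_4)^2\ge c_4^2/2$, the two
expected excess risks of any estimator sum to at least $c/n$. \qed

\subsection{Proof of Theorem \ref{thm:oracle}}

We first recall two standard tools.

\begin{lem}\label{lem:bern}
Let $(\Delta_t)$ be a finite adapted sequence with conditional means $\mu_t$. Suppose that
$|\Delta_t|\le c_*$ and that the conditional second moment of $\Delta_t$ is at most
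$c_*\mu_t$. For $x>0$, with probability at least $1-2e^{-x}$,
\[
\Big|\sum_t\Delta_t-\sum_t\mu_t\Big|\le\frac12\sum_t\mu_t+2c_*x .
\]
\end{lem}

\begin{proof}
Since $e^u\le1+u+u^2$ for $|u|\le1$, the two processes
$\exp\{\pm\sum_t(\Delta_t-\mu_t)/(2c_*)-\sum_t\mu_t/(4c_*)\}$ are supermartingales. Apply
Markov's inequality.
\end{proof}

The second tool is the coupling property of $\tau$ \cite[Chapter 5]{DDL}. Given a bounded
random vector $X$, a $\sigma$-field $\mathcal G$ and an independent uniform variable, one can
construct from them a copy $X^*$ of $X$ that is independent of $\mathcal G$ and satisfies
\[
\E\|X-X^*\|=\E\sup_{\mathrm{Lip}(g)\le1}|\E[g(X)\mid\mathcal G]-\E g(X)| .
\]
Put $r=\lceil(\log n)^{5/\nu}\rceil$. Apply this successively to $X_{kr}$, $k\ge1$, with
$\mathcal G$ generated by $\F_{(k-1)r}$ and the earlier uniform variables. We get i.i.d.\
variables $X_k^*$ with law $P_X$. By \textbf{(A3)} and Markov's inequality,
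\begin{equation}\label{coupling}
\max_{kr\le n}\|X_{kr}-X_k^*\|\le\tau_n\quad\text{with probability at least }1-n^{-3}.
\end{equation}
The sets $I_1=\{k\ge1:kr\le m\}$ and $I_2=\{k:m+r\le kr\le n\}$ each have at least $n/(3r)$
elements, and $(X_k^*)_{k\in I_2}$ is independent of $\F_m$. Note that $\sigma_n\ge1/n$,
that $\sigma_n^{\gamma+d/\beta}=1/n$, and that $\tau_n$ decays faster than any power of $n$.

\begin{lem}\label{lem:tube}
With probability at least $1-Cn^{-3}$, the following statements hold.
\begin{itemize}
\item[(i)] $U_e$ is $e$-admissible for both signs. In particular,
$|\widetilde f-f|\le\omega$ and $|\widetilde M-M|\le\omega$ on $\X$.
\item[(ii)] $P_X(\omega>u)\le(\log n)^C(\sigma_n/u)^{\gamma+d/\beta}$ for all $u>0$.
\item[(iii)] If $P_X\ge A^{-1}\Leb$ on $2\X_0$, then $\omega\le(\log n)^C\sigma_n$ on $\X_0$.
\end{itemize}
\end{lem}

\begin{proof}
We use Lemma \ref{lem:bern} with $c_*=1$ and $x=(\log n)^{3/2}$, which allows a union bound
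over $n^C$ sets.

\smallskip\noindent\textbf{Step 1: admissibility.}
The function $U_e$ lies in $\Hol^{\beta,2K}$ and satisfies (a), since
$U_e(X_t)-eY_t=M(X_t)(1-e\xi_t)$. Given $\F_{t-1}$, this difference is at most $\sigma$ with
probability at least $c\sigma^\gamma$. Apply Lemma \ref{lem:bern} to
$\ind\{X_t\in\Gamma,\ U_e(X_t)-eY_t\le\sigma\}$, $t\le m$, for each
$\Gamma\in\mathcal A_\sigma(2)$. If $\Gamma$ is visited at least $k_\sigma$ times, these
indicators sum to at least $c\sigma^\gamma k_\sigma/2-2x>0$. This gives (b) and proves (i).

\smallskip\noindent\textbf{Step 2: two admissible functions rarely disagree.}
Let $U,U'$ be $e$-admissible and $Q\in\mathcal Q_\sigma$. Choose $g\in\mathcal N_{\sigma,Q}$
within $\sigma$ of $U-U'$ on $Q$. On $\Gamma=Q\cap\{g>2\sigma\}$ we have $U-\sigma>U'$. If
$\Gamma$ were visited at least $k_\sigma$ times, (b) for $U$ would contradict (a) for $U'$.
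Hence, for every $Q\in\mathcal Q_\sigma$,
\begin{equation}\label{count}
\#\{t\le m:X_t\in Q,\ (U-U')(X_t)>3\sigma\}<k_\sigma .
\end{equation}
Now let $\Gamma'=Q\cap\{g>5\sigma\}\in\mathcal A_\sigma(5)$. It contains $Q\cap\{U-U'>6\sigma\}$,
and $U-U'>4\sigma$ on it. On the event \eqref{coupling}, if $k\in I_1$ and $X_k^*\in\Gamma'$,
then $X_{kr}$ lies in $Q$ or an adjacent cube, and $(U-U')(X_{kr})>3\sigma$. By \eqref{count},
there are at most $3^dk_\sigma$ such $k$. By Lemma \ref{lem:bern}, simultaneously for all
$\sigma$ and all $\Gamma'\in\mathcal A_\sigma(5)$, their number is at least
$|I_1|P_X(\Gamma')/2-2x$. Exchanging $U$ and $U'$ as well, we obtain
\begin{equation}\label{disagree}
P_X\big(Q\cap\{|U-U'|>6\sigma\}\big)\le\alpha_\sigma:=Crk_\sigma/n
\end{equation}
for all $\sigma$, $Q$ and all such pairs. We fix a sample for which this holds.

\smallskip\noindent\textbf{Step 3: from pairs to the envelope $\omega$.}
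We combine a barycentric spanner \cite{AwK} with a leave-one-out argument in the manner
of \cite{Ef}. Fix $Q\in\mathcal Q_\sigma$. Let $\Phi(x)\in\R^D$ be the vector of monomials of
degree less than $\beta$ for $x\in Q$, and let $\Phi(x)=0$ otherwise. By Taylor's formula,
each difference $U-U'$ is within $C_0\sigma$ of some $\langle v,\Phi\rangle$ on $Q$, where we
may take $C_0\ge4K$. By \eqref{disagree}, this $v$ satisfies
\begin{equation}\label{poly}
P_X\big(|\langle v,\Phi\rangle|>(6+C_0)\sigma\big)\le\alpha_\sigma .
\end{equation}
Put $C_1=D(6+C_0)+C_0$. If $x\in Q$ and $\omega(x)>C_1\sigma$, then some $v$ satisfying
\eqref{poly} has $|\langle v,\Phi(x)\rangle|>D(6+C_0)\sigma$.

Draw new independent points $x_0,\dots,x_l$ from $P_X$, with $l=\lfloor1/(2\alpha_\sigma)\rfloor$.
Call an index $i$ \emph{extreme} if, for some $v\in\R^D$,
\[
|\langle v,\Phi(x_i)\rangle|>D\max_{j\ne i}|\langle v,\Phi(x_j)\rangle|,
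\]
an empty maximum being $0$. There are at most $D$ extreme indices. Indeed, choose among
the $\Phi(x_j)$ a basis of their span with maximal volume. By Cramer's rule, every other
$\Phi(x_i)$ has coordinates in $[-1,1]$ in this basis, so its index is not extreme. By
exchangeability, $0$ is extreme with probability at most $D/(l+1)\le2D\alpha_\sigma$.

On the other hand, given $x_0\in Q$ with $\omega(x_0)>C_1\sigma$, \eqref{poly} shows that $0$ is
extreme with probability at least $1-l\alpha_\sigma\ge1/2$. Thus
$P_X(Q\cap\{\omega>C_1\sigma\})\le4D\alpha_\sigma$. Summing over $Q$,
\[
P_X(\omega>C_1\sigma)\lesssim r(\log n)^2(\sigma_n/\sigma)^{\gamma+d/\beta}.
\]
This proves (ii) for $2C_1\sigma_n\le u\le C_1$. For smaller $u$, the bound in (ii) exceeds
$1$. For larger $u$, its left side is $0$, since $\omega\le4K$.

\smallskip\noindent\textbf{Step 4: the local bound.}
Take the smallest $\sigma\in\Sigma$ such that $\alpha_\sigma\le\Leb(Q)/(2A)$ for
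$Q\in\mathcal Q_\sigma$. Since $\Leb(Q)\asymp\sigma^{d/\beta}$, we have
$\sigma\le(\log n)^C\sigma_n$. Every $Q\in\mathcal Q_\sigma$ that meets $\X_0$ then lies in
$2\X_0$. By \eqref{poly}, $|\langle v,\Phi\rangle|\le(6+C_0)\sigma$ on at least half of the volume
of such a cube. By the Remez inequality \cite{BG}, a polynomial of fixed degree that is
bounded by $1$ on half of a cube is bounded by $C$ on the whole cube. Hence
$\omega\le C\sigma$ on $Q$, which proves (iii).
\end{proof}

\begin{lem}\label{lem:loss}
Suppose that Lemma \ref{lem:tube}(i) holds. Let $\sigma\in\Sigma'$, $x\in G_\sigma^+$,
$|g|\le2\sigma$, and $Y=f(x)+M(x)\xi$, where $\xi$ has density $q$. Then
$\Delta=\ell_\sigma(f(x)+g,x,Y)-\ell_\sigma(f(x),x,Y)$ satisfies, with expectations over $\xi$,
\[
|\Delta|\le2,\qquad\E\Delta\asymp\sigma^{\gamma-2}g^2,\qquad\E\Delta^2\lesssim\sigma^{\gamma-2}g^2 .
\]
\end{lem}

\begin{proof}
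Write $M=M(x)\ge8\sigma$ and $w=\widetilde M(x)-4\sigma\in[M-5\sigma,M-3\sigma]$. The function
$F(g)=\E(|M\xi-g|-w)_+$ is even, so $F'(0)=0$, whatever the error in $\widetilde M$. For
$|g|\le2\sigma$ we have $M-(w\pm g)\in[\sigma,7\sigma]$, so by \textbf{(A2)},
\[
F''(g)=\frac1M\Big[q\Big(\frac{w+g}M\Big)+q\Big(\frac{w-g}M\Big)\Big]\asymp\sigma^{\gamma-1}.
\]
This gives the order of $\E\Delta=(F(g)-F(0))/\sigma$. Finally, $|\Delta|\le|g|/\sigma$, and
$\Delta=0$ unless $|M\xi|>M-7\sigma$. That event has probability at most $C\sigma^\gamma$.
\end{proof}

We now prove the theorem. Condition on $\F_m$, on the $\F_m$-measurable event of Lemma
\ref{lem:tube}(i). For $\sigma\in\Sigma'$ and $h\in\Hn$, put $g_h=T_\sigma h-f$ and
\begin{gather*}
\|g_h\|_n^2=\frac1n\sum_{t=m+1}^ng_h(X_t)^2\ind\{X_t\in G_\sigma^+\},\\
\overline\Delta(h)=\frac1n\sum_{t=m+1}^n
\big[\ell_\sigma(T_\sigma h(X_t),X_t,Y_t)-\ell_\sigma(f(X_t),X_t,Y_t)\big].
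\end{gather*}
On $G_\sigma^+$, $f$ lies in the interval onto which $T_\sigma$ projects. Hence
$|g_h|\le\min(2\sigma,|h-f|)$ there.

\medskip\noindent\textbf{Step 1: discretization.}
We treat the clipped penalty as in \cite{OK}. Let $h^\circ$ be obtained from $h$ by rounding
each parameter towards zero to a multiple of $\tau_n$. Then
$\lambda_n\|\theta(h^\circ)\|_0\le J_n(h)$. By induction on the layers, the output of a network
in $\Hn$ is Lipschitz in $x\in\X$ and in $\theta$, with constant at most $e^{C(\log n)^3}$.
So $\|h-h^\circ\|_\infty$ decays faster than any power of $n$, uniformly in $h$. The same is
true of $|g_h(x)-g_h(x')|$ when $\|x-x'\|\le\tau_n$.

There are at most $e^{C(\log n)^3}$ architectures. Each nonzero rounded parameter has at
most $n^C$ possible positions and $2/\tau_n$ possible values. Thus at most
$e^{C(S+1)(\log n)^4}$ rounded networks have $S$ nonzero parameters. We apply Lemma
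\ref{lem:bern} to each of them with $x=C'(S+1)(\log n)^4$. For large $C'$, the failure
probabilities, summed over the networks, $S$ and $\sigma$, are at most $n^{-3}$. For the
network $h^\circ$,
\begin{equation}\label{xsmall}
x/n\le C'(J_n(h)+\lambda_n)/\log n .
\end{equation}

\medskip\noindent\textbf{Step 2: the empirical error.}
By Lemma \ref{lem:loss}, the summands of $n\overline\Delta(h^\circ)$ satisfy the hypotheses of
Lemma \ref{lem:bern} with a constant $c_*$. Use \eqref{xsmall} and absorb the rounding errors
in $\lambda_n$. With probability at least $1-n^{-3}$, for all $h$ and $\sigma$,
\[
c\sigma^{\gamma-2}\|g_h\|_n^2-\tfrac12J_n(h)-\lambda_n\le\overline\Delta(h)\le
C\sigma^{\gamma-2}\|g_h\|_n^2+\tfrac12J_n(h)+\lambda_n .
\]
Let $n_\sigma=\#\{m<t\le n:X_t\in G_\sigma^+\}$. Since $\widehat h_{n,\sigma}$ minimizes
$\overline\Delta+J_n$, it follows that for every $h\in\Hn$,
\begin{equation}\label{insample}
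\|g_{\widehat h_{n,\sigma}}\|_n^2+\sigma^{2-\gamma}J_n(\widehat h_{n,\sigma})\lesssim
\frac{n_\sigma}n\|h-f\|_\infty^2+\sigma^{2-\gamma}(J_n(h)+\lambda_n).
\end{equation}

\medskip\noindent\textbf{Step 3: the population error.}
Apply Lemma \ref{lem:bern} in the same way to the i.i.d.\ variables
$\sigma^{-2}g_{h^\circ}(X_k^*)^2\ind\{X_k^*\in G_\sigma\}\in[0,4]$, $k\in I_2$. On the event
\eqref{coupling}, \eqref{omegaholder} shows that $X_k^*\in G_\sigma$ implies
$X_{kr}\in G_\sigma^+$. Replacing $g_{h^\circ}(X_k^*)$ by $g_h(X_{kr})$ has a negligible cost,
by Step 1. So, outside a further event of probability $n^{-3}$, for all $h$ and $\sigma$,
\begin{equation}\label{outsample}
\int_{G_\sigma}g_h^2\,dP_X\lesssim r\big[\|g_h\|_n^2+\sigma^2(J_n(h)+\lambda_n)\big].
\end{equation}

\medskip\noindent\textbf{Step 4: conclusion.}
We return to unconditional expectations. First,
\begin{equation}\label{nsigma}
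\E\,n_\sigma/n\le(\log n)^C(\sigma_n/\sigma)^{\gamma+d/\beta}.
\end{equation}
For the smallest level this is trivial. For the other levels and $t\ge m+r$, couple $X_t$
with a copy independent of $\F_m$. By \eqref{omegaholder},
\[
\mathbb P(X_t\in G_\sigma^+)\le\E P_X(\omega>\sigma/9)+n^{-3}.
\]
Lemma \ref{lem:tube}(ii) then gives \eqref{nsigma}, because the remaining times contribute at
most $r/n$ and $(\sigma_n/\sigma)^{\gamma+d/\beta}\ge1/n$.

Let $\Omega$ be the intersection of all the good events above, so that
$\mathbb P(\Omega^c)\le Cn^{-3}$. Apply \eqref{outsample} to $\widehat h_{n,\sigma}$, use
$\sigma^2\le\sigma^{2-\gamma}$, and then use \eqref{insample} and \eqref{nsigma}. For every
deterministic $h\in\Hn$,
\begin{equation}\label{level}
\E\Big[\ind_\Omega\int_{G_\sigma}(\widehat h_n-f)^2dP_X\Big]\le(\log n)^C
\Big[\Big(\frac{\sigma_n}\sigma\Big)^{\gamma+d/\beta}\|h-f\|_\infty^2
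+\sigma^{2-\gamma}(J_n(h)+\lambda_n)\Big].
\end{equation}
On $\Omega$, Lemma \ref{lem:tube}(ii) shows that the complement of $\bigcup_\sigma G_\sigma$ has
mass at most $(\log n)^C/n$. The function $\widehat h_n-f$ is bounded and there are
$O(\log n)$ levels. Summing \eqref{level} over $\sigma\in\Sigma'$ proves the theorem. \qed

\subsection{Proof of Corollary \ref{cor:rate}}

We use \cite[Theorem 5]{SH}. For integers $l\ge1$ and $N\ge C$, it approximates any function
in a fixed H\"older ball of smoothness $s$ on $[0,1]^d$ within $C(N2^{-l}+N^{-s/d})$ in
supremum norm. The approximating ReLU network has depth $O(l)$, width $O(N)$, and $O(Nl)$
nonzero parameters, all in $[-1,1]$. One more layer performs the rescaling
$x\mapsto x/(2B)+1/2$. Take $l=\lceil(1+s/d)\log_2n\rceil$. For every $S\in[1,n]$, we obtain
$h\in\Hn$ with
\[
\|h-f\|_\infty\lesssim S^{-s/d},\qquad J_n(h)\le\lambda_n\|\theta(h)\|_0\lesssim\lambda_nS\log n .
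\]
At level $\sigma$, choose $S=\sigma^{-\frac{d(2\beta+d)}{\beta(2s+d)}}$. Since $s\ge\beta$, we have
$1\le S\le\sigma^{-d/\beta}\le n$. The right side of \eqref{level} is then at most
$(\log n)^C\,\Psi(\sigma)$, where
\[
\Psi(\sigma)=\frac{\sigma^{2-\gamma}S}{n}
=\Big(\frac{\sigma_n}{\sigma}\Big)^{\gamma+d/\beta}S^{-2s/d}.
\]
The function $\Psi$ is $1/n$ times a power of $\sigma$, with $\Psi(1)=1/n$ and
$\Psi(\sigma_n)=n^{-\kappa}$. Its maximum on $[\sigma_n,1]$ is therefore $n^{-\min(\kappa,1)}$, and
Theorem \ref{thm:oracle} gives the first bound.

For a process in $\mathcal P_s^+$, Lemma \ref{lem:tube}(iii) shows that, on $\Omega$, the cube
$\X_0$ is covered by the sets $G_\sigma$ with $\sigma\le(\log n)^C\sigma_n$. At these levels,
$\Psi(\sigma)\le(\log n)^Cn^{-\kappa}$. Sum \eqref{level} over them. Since $\kappa<2$, the
contribution $Cn^{-3}$ of $\Omega^c$ is negligible, and the second bound follows. \qed

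\end{document}
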